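# Accelerating Both Within and After the Cycle: An $h^{-4/5}$ Gauss–Seidel Procedure for Random Walks with Controlled Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner and Kleinman accelerate the Gauss–Seidel procedure for Markov control problems either at each step or at the end of each cycle. We ask what is gained by doing both, with the best ordering of the states. The model is a simple random walk with a bounded controlled drift, on a grid of mesh $h$ in a bounded domain of dimension at least two. For an explicit ordering and two constant factors, with the minimization done on the values of the previous cycle, the energy norm of the error is halved every $O(h^{-4/5})$ cycles, for all costs and initial values. For the driftless walk, with speed measured by the summed energy norms of the powers of the iteration matrix, this order is the best over all fixed orderings and constant factors. Either acceleration alone, or any consistent ordering, gives order at least $h^{-1}$.

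## 1. Introduction

Let $G\subset\mathbb R^d$, $d\ge2$, be bounded, open and nonempty, and let $S=\{x\in\mathbb Z^d:hx\in G\}$ have $N$ points. A controlled chain moves from $x\in S$ to $y\in\mathbb Z^d$ with probability $p_{xy}(\alpha)$, at cost $k(x,\alpha)$, where $\alpha\in U_x$. The target is the complement of $S$. Write $x\sim y$ for lattice neighbors, and assume the following for a fixed $\beta\ge0$.

**(C1)** Each $U_x$ is compact, and $k(x,\cdot)$ and $p_{xy}(\cdot)$ are continuous.

**(C2)** $p_{xy}(\alpha)=0$ unless $y\sim x$, and $|2d\,p_{xy}(\alpha)-1|\le\beta h$ for $y\sim x$.

(C2) holds for the central difference approximation to $dX=b(X,u)\,dt+\sigma\,dz$, with $b$ bounded and $\sigma$ a positive constant. No smoothness in $x$ is needed.

For a control vector $u=(u_x)$, put $R(u)=\{p_{xy}(u_x);\,x,y\in S\}$ and $k(u)=(k(x,u_x))$. If $\beta h<1$, the least cost $V$ is the unique solution of

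$$V=F(V),\qquad F(v)=\min_u\,[R(u)v+k(u)].\tag{1}$$

Kushner and Kleinman [1] compare two ways of speeding up the Gauss–Seidel solution of such equations. Their accelerated procedure (AGS) applies a factor at each state, and their semi-accelerated procedure (SAGS) applies one after the cycle. They also stress the importance of the ordering of the states. This suggests choosing all three together. Can the combination improve on the order $h^{-1}$ which Young [2] obtained for optimal over-relaxation in the linear problem?

It can. Theorem 1 gives global convergence for (1) in order $h^{-4/5}$ cycles. The cycle sweeps blocks of states in circulating directions, and the factor after the cycle is $1/2$. For $\beta=0$, Theorem 2 shows that the exponent $4/5$ is optimal in the energy norm and that all three choices are needed. Theorem 3, also for $\beta=0$, gives the optimal exponent $2/3$ when many cycles may be averaged.

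## 2. The Combined Procedure

Fix a total ordering $\prec$ of $S$ and real factors $\omega\ne0$ and $\theta$. One cycle computes, in the given order,

$$\begin{aligned}
\tilde v_x^n&=\omega\Big[F_x(v^n)+\frac1{2d}\sum_{y\sim x,\ y\prec x}(\tilde v^n_y-v^n_y)\Big]+(1-\omega)v_x^n,\\
v^{n+1}&=\theta\tilde v^n+(1-\theta)v^n.
\end{aligned}\tag{2}$$

There is one minimization per state. For $\beta=0$, (2) is the AGS if $\theta=1$ and the SAGS if $\omega=1$. For general factors it is then the accelerated overrelaxation method of Hadjidimos [3].

For $\beta>0$ there is one difference from [1]. The changes made earlier in the cycle are passed on with the driftless weights $1/2d$, so the minimization sees only $v^n$. Nothing is claimed here for the version with the weights $p_{xy}(\alpha)$.

**Earlier work.** An ordering is *consistent* if, for the matrix $L$ defined below, the eigenvalues of $zL+z^{-1}L^T$ do not depend on $z\neq0$. The lexicographic and checkerboard orderings are examples. For the linear problem with $\theta=1$, the results of Kahan [4] and Varga [5] show that other orderings do not improve on Young's rate. For consistent orderings, with the Jacobi spectrum known only to lie in a symmetric real interval, polynomial acceleration of the cycles does not improve on it either (Eiermann and Varga [6]). These results leave out the case treated here, where an inconsistent ordering is used together with a factor after the cycle.

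Subdomains have been swept in different directions for the sake of parallel computation [7]. In Monte Carlo over-relaxation, the ordering is known to change the autocorrelation times of particular observables [8]. For control problems, Akian, Gaubert, Qu and Saadi [9] obtain accelerated rates for the linear steps of policy iteration, under spectral conditions.

Methods outside the class (2) can be faster. On the linear model problem, symmetric over-relaxation with Chebyshev acceleration has order $h^{-1/2}$, and multigrid has order one [10]. Our question concerns one fixed ordering and constant factors.

**Notation.** The positive constants $c,C$ depend only on $d,G,\beta$, and $h$ is small in terms of these. Vectors on $S$ are extended by zero. Let $P$ be the matrix of the driftless walk on $S$, and put $A=I-P$. Let $|f|$ be the Euclidean norm, $e_j$ the $j$th unit vector, and $\nabla_jf(x)=f(x+e_j)-f(x)$. The energy norm is given by

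$$\|f\|^2=\langle Af,f\rangle=\frac1{2d}\sum_j|\nabla_jf|^2 .$$

The same symbol denotes the corresponding operator norm. If $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $A$, then

$$\lambda_m\ge ch^2m^{2/d},\qquad \lambda_1\le Ch^2,\qquad (P^n)_{xy}\le Cn^{-d/2}.\tag{3}$$

The first two bounds follow by comparison with a cube containing $S$ and a cube contained in $S$. The third is the standard bound for simple random walk. In particular, $|f|\le Ch^{-1}\|f\|$.

Let $L$ consist of the entries $P_{xy}$ with $y\prec x$, and define

$$a=\frac1\omega-\frac12,\qquad K=\frac{L^T-L}{2},\qquad M=\omega^{-1}I-L=aI+K+\frac A2 .$$

Then (2) reads

$$M(v^{n+1}-v^n)=\theta\,[F(v^n)-v^n].\tag{4}$$

The ordering enters only through the skew-symmetric matrix $K$. For real $f,g$,

$$4d\,\langle Kf,g\rangle=\sum_{x\sim y,\ x\prec y}(f_yg_x-f_xg_y).\tag{5}$$

## 3. The Ordering of the States

Fix an integer $W\ge1$, and put $s(t)=(-1)^{\lfloor t/W\rfloor}$. A *block* is a set of states on which every $\lfloor x_j/W\rfloor$ is constant. Take the blocks one after another, in any order. Sweep each block lexicographically, letting $x_j$ increase if $s(x_{j+1})=1$ and decrease otherwise, where $x_{d+1}=x_1$. Call this a *circulating ordering of width $W$*.

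$$\begin{matrix}\nwarrow&\swarrow&\nwarrow&\swarrow\\ \nearrow&\searrow&\nearrow&\searrow\\ \nwarrow&\swarrow&\nwarrow&\swarrow\\ \nearrow&\searrow&\nearrow&\searrow\end{matrix}$$

*Fig. 1. Directions of sweep in sixteen blocks, $d=2$.*

The direction of each coordinate is set by a different coordinate. Hence the directions form a divergence-free flow of mean zero, except on the faces between blocks. The first half of the next proof is the integration by parts against a stream function familiar from the theory of periodic flows [11].

**Lemma 1.** *For a circulating ordering of width $W$, we have $K=K_0+Z-Z^T$, where $K_0$ and $Z$ are real and*

$$|\langle K_0f,g\rangle|\le CW\|f\|\,\|g\|,\qquad |Zf|\le CW^{-1/2}\|f\|.$$

**Proof.** It suffices to treat real vectors. Let $\Gamma_j=\{x\in\mathbb Z^d:x_j\equiv-1 \bmod W\}$. An edge with an end outside $S$ would contribute zero to (5) in either orientation. So

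$$4d\,\langle Kf,g\rangle=\sum_j\sum_{x\in\mathbb Z^d}[s(x_{j+1})+\rho_j(x)]\,(g\nabla_jf-f\nabla_jg)(x),$$

where $|\rho_j|\le2$ and $\rho_j=0$ off $\Gamma_j$.

Fix $j$, and let $l$ be the next index, so that $l\neq j$. Put $D_jf(x)=f(x+e_j)-f(x-e_j)$. The part containing $s$ equals $\sum_xs(x_l)\,g\,D_jf$. Write $s(t)=\psi(t)-\psi(t-1)$ with $0\le\psi\le W$. Summation by parts in $x_l$, and then in $x_j$, turns this part into

$$\sum_x\psi(x_l)\big[D_jg(x+e_l)\,\nabla_lf(x)-\nabla_lg(x)\,D_jf(x)\big].$$

Its modulus is at most $CW\|f\|\|g\|$.

Next let $f^{(j)}(x)=W^{-1}\sum_{t=0}^{W-1}f(x-te_j)$. The segments used for different $x\in\Gamma_j$ are disjoint, so the Schwarz inequality gives

$$\sum_{\Gamma_j}(f^{(j)})^2\le W^{-1}|f|^2,\qquad \sum_{\Gamma_j}(f-f^{(j)})^2\le W|\nabla_jf|^2 .$$

Define $Z$ by $4d\langle Zf,g\rangle=\sum_{j,x}\rho_j\,g^{(j)}\nabla_jf$. The first inequality gives the bound for $Z$. By the second, the part containing the $\rho_j$ differs from $4d\langle(Z-Z^T)f,g\rangle$ by at most $CW^{1/2}\|f\|\|g\|$. Q.E.D.

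Together with (3), the lemma gives

$$|\langle Kf,g\rangle|\le C\,(W+h^{-1}W^{-1/2})\,\|f\|\,\|g\|.\tag{6}$$

In Sections 4 and 5 we use a circulating ordering, with

$$W=\lceil h^{-2/5}\rceil,\qquad a=\gamma W^{-3},\qquad \omega=\frac2{1+2a},\qquad\theta=\frac12,\tag{7}$$

where $\gamma\ge1$. The constants $c,C$ do not depend on $\gamma$. With this choice, $|f|\le CW^{5/2}\|f\|$, and the factor in (6) is at most $CW^2$.

## 4. Acceleration in the Linear Problem

By (4), the error will satisfy an equation of the form

$$2(aI+K)\Delta^n+Aw^{n+1}=g^n,\qquad \Delta^n=w^{n+1}-w^n,\tag{8}$$

with $g^n=0$ when $\beta=0$. Take the inner product with $2\Delta^n$ and use the skew-symmetry of $K$. This gives

$$\|w^{n+1}\|^2+\|\Delta^n\|^2+2a|\Delta^n|^2\le\|w^n\|^2+\frac{|g^n|^2}{2a}.\tag{9}$$

For sequences, write $|g|_*^2=\sum_{n\ge0}|g^n|^2$ and $\|w\|_*^2=\sum_{n\ge0}\|w^n\|^2$.

**Lemma 2.** *If $g=0$ in (8), then $\|w\|_*\le C\gamma^{1/2}W\|w^0\|$.*

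**Proof.** By (9), $\|\Delta\|_*\le\|w^0\|$ and $|\Delta|_*\le W^{3/2}\|w^0\|$. Then (8) shows that $\|w\|_*$ is finite. Take the inner product of (8) with $w^{n+1}$ and sum. Since $2\langle\Delta^n,w^{n+1}\rangle\ge|w^{n+1}|^2-|w^n|^2$,

$$\|w\|_*^2\le\|w^0\|^2+a|w^0|^2+2\Big|\sum_n\langle K\Delta^n,w^{n+1}\rangle\Big|.$$

Here $a|w^0|^2\le C\gamma W^2\|w^0\|^2$. Summing the term in $Z$ by parts in $n$, the last sum equals

$$-\langle Zw^0,w^0\rangle+\sum_n\Big[\langle K_0\Delta^n,w^{n+1}\rangle-\langle Z(w^n+w^{n+1}),\Delta^n\rangle\Big].$$

By Lemma 1, its modulus is at most $CW^2\|w^0\|^2+CW\|w^0\|\|w\|_*$. The resulting quadratic inequality gives the lemma. Q.E.D.

We next compare (8) with the equation in which $K$ is dropped,

$$2a(q^{n+1}-q^n)+Aq^{n+1}=g^n,\qquad q^0=0.\tag{10}$$

This equation has a probabilistic meaning: it describes the walk observed after geometrically distributed numbers of steps, of mean $1/(2a)$.

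**Lemma 3.** *If $w^0=0$ and $|g|_*<\infty$, the solutions of (8) and (10) satisfy*

$$\|w-q\|_*\le C\gamma^{-1/2}h^{-1}|g|_* .$$

**Proof.** Both recursions are stable, the first by Lemma 2. So Parseval's identity applies to $\hat w(z)=\sum w^nz^n$, $\hat q$ and $\hat g$ on $|z|=1$. For $z\ne1$ put $\zeta=1/(2-2z)$. Then $\operatorname{Re}\zeta=1/4$, and

$$(aI+K+\zeta A)\hat w=\zeta z\hat g=(aI+\zeta A)\hat q .$$

Since $Wa^{-1/2}\le C\gamma^{-1/2}h^{-1}$, it suffices to show that $\|\hat w-\hat q\|\le CWa^{-1/2}$ when $|\hat g|=1$.

Take the inner product of the first equation with $\hat w$. The real part gives $a|\hat w|^2+\frac14\|\hat w\|^2\le|\zeta||\hat w|$. Hence

$$|\hat w|\le|\zeta|/a,\qquad\|\hat w\|^2\le4|\zeta|^2/a.\tag{11}$$

The same inner product, with Lemma 1, gives

$$|\zeta|\,\|\hat w\|^2\le2|\zeta||\hat w|+C_1W\|\hat w\|^2+C_1W^{-1/2}\|\hat w\|\,|\hat w| .$$

If $|\zeta|\ge2C_1W$, this and (11) imply

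$$\|\hat w\|^2\le4|\zeta|/a+2C_1W^{-1/2}a^{-1}\|\hat w\|.$$

As $1/(Wa)\le W^2$, it follows that

$$\|\hat w\|^2\le C(|\zeta|+W^2)/a.\tag{12}$$

If $|\zeta|<2C_1W$, then (12) follows directly from (11). The same bound holds for $\hat q$, which is the case $K=0$. This proves the claim for $|\zeta|\le W^2$.

Let $|\zeta|>W^2$. We have $(aI+\zeta A)(\hat w-\hat q)=-K\hat w$. Since $\operatorname{Re}\zeta>0$, every $f$ satisfies $|\langle(aI+\zeta A)f,f\rangle|\ge|\zeta|\|f\|^2$. Thus (6) and (12) give

$$\|\hat w-\hat q\|\le CW^2\|\hat w\|/|\zeta|\le CW^2(a|\zeta|)^{-1/2}\le CWa^{-1/2}.$$

Q.E.D.

## 5. Analysis of the Nonlinear Iteration

Call a matrix $R$ *admissible* if it is the restriction to $S\times S$ of transition probabilities $p_{xy}$ satisfying (C2). For such a matrix,

$$((R-P)f)_x=\sum_{y\sim x}\Big(p_{xy}-\frac1{2d}\Big)(f_y-f_x),$$

and so

$$|(R-P)f|\le Ch\|f\|.\tag{13}$$

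Since $\beta$ need not be small, this bound alone does not suffice. We also use the absorption of the controlled chain.

**Lemma 4.** *Let the $R_n$ be admissible, let $|f|_*<\infty$, and suppose that*

$$2a(q^{n+1}-q^n)+(I-R_n)q^{n+1}=f^n,\qquad q^0=0 .$$

*Then $\|q\|_*\le Ch^{-1}|f|_*$.*

**Proof.** We first show that any product $\Pi$ of $m$ admissible matrices satisfies

$$|\Pi v|\le C(1-ch^2)^m|v|.\tag{14}$$

The numbers $2d\,p_{xy}-1$ sum to zero over $y\sim x$. Hence $2d\sum_yp_{xy}^2\le1+\beta^2h^2$. The Schwarz inequality and induction give, componentwise,

$$(\Pi v)^2\le(1+\beta^2h^2)^mP^m(v^2).$$

Summing over $S$ proves (14) for $m\le m_0=\lceil h^{-2}\rceil$. For $m=m_0$, (3) also gives $\max_x|(\Pi v)_x|\le Ch^{d/2}|v|$.

Let $\beta'=2\beta+1$. For small $h$,

$$\sum_yp_{xy}e^{\beta'h(y_1-x_1)}-1\ \ge\ \frac{1-\beta h}{d}(\cosh\beta'h-1)-\frac{\beta h}{d}\sinh\beta'h\ \ge\ ch^2 .$$

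Put $\varphi(x)=C_2-e^{\beta'hx_1}$, with $C_2$ chosen so that $\varphi\ge1$ on $S$ and its neighbors. The restriction of $\varphi$ to $S$ satisfies $R\varphi\le(1-ch^2)\varphi$ for every admissible $R$. So a product of $m-m_0$ further factors has norm at most $C(1-ch^2)^{m-m_0}$ in the max norm. Since $N\le Ch^{-d}$, (14) follows.

Now put

$$E_n=((1+2a)I-R_n)^{-1}=\sum_{m\ge0}(1+2a)^{-m-1}R_n^m.$$

By (14), a product of $r$ of the $E_n$ has Euclidean operator norm at most $C(2a+ch^2)^{-r}$. Also

$$q^{n+1}=\sum_{r=0}^n(2a)^rE_n\cdots E_{n-r}f^{n-r},\qquad\sum_{r\ge0}\frac{(2a)^r}{(2a+ch^2)^{r+1}}=\frac1{ch^2}.$$

The convolution inequality gives $|q|_*\le Ch^{-2}|f|_*$.

Finally, take the inner product of the recursion with $q^{n+1}$ and sum. By (13),

$$\|q\|_*^2\le(Ch\|q\|_*+|f|_*)\,|q|_*.$$

The last two bounds give the lemma. Q.E.D.

**Theorem 1.** *Let $d\ge2$ and assume (C1), (C2). There are positive $h_0,\gamma_0,c,C$, depending only on $d,G,\beta$, with the following property. Let $h\le h_0$ and $\gamma\ge\gamma_0$, and use (2) with a circulating ordering and the values (7). Then, for all costs and all $v^0$,*

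$$\|v^n-V\|\le C\exp\big(-c\,nh^{4/5}/\gamma\big)\,\|v^0-V\| .$$

**Proof.** Put $w^n=v^n-V$. Let $u^n$ and $\bar u$ attain the minima in $F(v^n)$ and $F(V)$. Then

$$R(u^n)w^n\le F(v^n)-F(V)\le R(\bar u)w^n .$$

Taking convex combinations row by row, we get $F(v^n)-F(V)=R_nw^n$ with $R_n$ admissible. By (4), $w$ satisfies (8) with $g^n=(R_n-P)w^n$. By (13), $|g^n|\le Ch\|w^n\|$.

Fix $m$. For the moment, restrict the starred norms to $n\le m$ for solutions, and to $n<m$ for increments and right-hand sides. The lemmas still apply, since the right-hand sides can be set to zero from time $m$ on.

Let $q$ solve (10) with this $g$. Split $w$ into the solution of (8) with zero right-hand side and the solution with zero initial value. Lemmas 2 and 3 give

$$\|w-q\|_*\le C\gamma^{1/2}W\|w^0\|+C\gamma^{-1/2}\|w\|_* .\tag{15}$$

Since $h^2/a\le C\gamma^{-1}W^{-2}$, summing (9) gives

$$\|w^m\|^2+\|\Delta\|_*^2\le\|w^0\|^2+C\gamma^{-1}W^{-2}\|w\|_*^2 .\tag{16}$$

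The sequence $q$ also satisfies the recursion of Lemma 4, with

$$f^n=(R_n-P)(w^{n+1}-q^{n+1}-\Delta^n).$$

Therefore $\|q\|_*\le C(\|w-q\|_*+\|\Delta\|_*)$. With (15) and (16), this yields

$$\|w\|_*\le C\gamma^{1/2}W\|w^0\|+C\gamma^{-1/2}\|w\|_* .$$

Choose $\gamma_0\ge1$ so that the last coefficient is at most $1/2$. As $m$ is arbitrary, we obtain, using (16) again,

$$\sum_{n\ge0}\|w^n\|^2\le C\gamma W^2\|w^0\|^2,\qquad\sup_n\|w^n\|\le C\|w^0\|.$$

The second bound holds with any iterate as the starting value. Hence

$$(n+1)\|w^n\|^2\le C\sum_{r\le n}\|w^r\|^2\le C\gamma W^2\|w^0\|^2.$$

So the error is halved in every $C\gamma W^2$ cycles, and it grows by at most a constant factor in between. Q.E.D.

The energy norm and the max norm differ by at most powers of $h$. Thus, for fixed $\gamma$, the max norm of the error is reduced by a factor $\epsilon<1$ in $O(h^{-4/5}\log(1/(\epsilon h)))$ cycles.

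## 6. Comparisons

In this section $\beta=0$, and the ordering and the factors are arbitrary. Each cycle multiplies the error by $T=I-\theta M^{-1}A$. Put

$$J=A^{-1}K,\qquad H=A^{-1}M=aA^{-1}+\tfrac12I+J.$$

Then $T=I-\theta H^{-1}$. In the energy inner product, $A^{-1}$ is self-adjoint and $J$ is skew-adjoint.

An ordering has no closed loops, so any circulation in it must be cut somewhere. The next two lemmas use this to show that the two terms in (6) cannot both be avoided.

**Lemma 5.** *There are $\kappa>0$ and $\ell_0$, depending only on $d$, with the following property. Let $\ell\ge\ell_0$ be an integer, put $Q_r=\{x\in\mathbb Z^d:|x-x_0|_\infty\le r\}$, and suppose that $Q_{4\ell}\subset S$. For every ordering, there are nonzero real $f,g$, supported in $Q_{3\ell}$, for which at least one of the following holds:*

$$\text{(a)}\ \ \langle Kf,1\rangle\ge\kappa\,\ell^{(d-1)/2}\|f\|,\qquad\qquad\text{(b)}\ \ \langle Kf,g\rangle\ge\kappa\,\ell\,\|f\|\,\|g\|.$$

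**Proof.** Suppose that both fail for all such $f,g$. Changing the sign of $f$ shows that the reverse inequalities hold for the absolute values.

For an edge $x\sim y$ with $x\prec y$, write $\delta f=f_y-f_x$ and $\bar f=(f_x+f_y)/2$. Then $\delta(fg)=\bar g\,\delta f+\bar f\,\delta g$. By (5), with sums over edges,

$$4d\langle Kf,1\rangle=\sum\delta f,\qquad4d\langle Kf,g\rangle=\sum(\bar g\,\delta f-\bar f\,\delta g).\tag{17}$$

Let $x^*$ be the median of $Q_{\ell/2}$ in the ordering. Let $t$ be the indicator of $\{x\in Q_{2\ell}:x\succeq x^*\}$, and put

$$\chi(x)=\max(0,\,1-|x-x_0|_\infty/\ell),\qquad\Lambda=\sum\bar\chi\,\delta t .$$

Only edges in $Q_\ell$ contribute to $\Lambda$, and $\delta t\in\{0,1\}$ on them.

There are at least $c\ell^{2d}$ pairs of points of $Q_{\ell/2}$ at which $t$ differs. Join each pair by changing one coordinate at a time. An edge is used by at most $C\ell^{d+1}$ of these paths, and $\chi\ge1/2$ along them. Hence

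$$\Lambda\ge c\ell^{d-1}.\tag{18}$$

Let $0<\eta<1/4$, $\ell\ge\eta^{-2}$ and $r=\lfloor\eta^2\ell\rfloor$. Let $g(x)$ be the average of $t$ over the lattice cube of radius $r$ about $x$. It is supported in $Q_{3\ell}$. From (17),

$$\Lambda=4d\langle K(\chi t),1\rangle-2d\langle K(\chi g),1\rangle-2d\langle K\chi,g\rangle-\sum(\bar t-\bar g)\,\delta\chi .\tag{19}$$

We have $|\delta\chi|\le1/\ell$ and $|\delta g|\le1/r$. Therefore

$$\|\chi t\|^2\le C(\Lambda+\ell^{d-2}),\qquad\|\chi\|\le C\ell^{d/2-1},\qquad\|g\|+\|\chi g\|\le C\eta^{-2}\ell^{d/2-1}.$$

By our supposition and (18), the first three terms in (19) total at most $C\kappa\eta^{-2}\Lambda$.

The last term is at most $C\ell^{-1}\sum_{x\in Q_\ell}|t(x)-g(x)|$. At most $C\eta\ell^d$ points of $Q_\ell$ have $\chi\le\eta$. About each of the other points, $\chi\ge\eta/2$ on the whole cube of radius $r$. For a shift $\xi$ with $|\xi|_\infty\le r$, translate a fixed shortest lattice path from $0$ to $\xi$ to each such point. This gives

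$$\sum_{\chi(x)>\eta}|t(x+\xi)-t(x)|\le2dr\Lambda/\eta.$$

Averaging over $\xi$, we find that the last term in (19) is at most $C\eta\ell^{d-1}+C\eta\Lambda\le C\eta\Lambda$.

Thus $1\le C(\eta+\kappa\eta^{-2})$. This is false if $\eta$, and then $\kappa$, are small enough. Q.E.D.

**Lemma 6.** *For every ordering and every integer $\ell$ with $\ell_0\le\ell\le c/h$, either*

(a) $\|J\|\ge ch^{-1}\ell^{-1/2}$, *or*

(b) *$J$ has at least $c(h\ell)^{-d}$ eigenvalues $i\mu$ with $\mu\ge\kappa\ell$, counted with multiplicity.*

**Proof.** Since $G$ contains a cube, there is a vector $\varphi$ on $S$ which equals $1$ on a lattice cube of side at least $c/h$ and has $\|\varphi\|^2\le Ch^{2-d}$. Pack that lattice cube with disjoint cubes of radius $4\ell$. The same alternative of Lemma 5 holds in $m\ge c(h\ell)^{-d}$ of them. Normalize the corresponding $f_r,g_r$ to have energy norm one. Vectors from different cubes have nonadjacent supports, so they are orthogonal for both $A$ and $K$.

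In case (a), $f=\sum f_r$ has $\|f\|=m^{1/2}$ and $\langle Kf,\varphi\rangle\ge\kappa m\ell^{(d-1)/2}$. Since $\langle Kf,\varphi\rangle\le\|J\|\|f\|\|\varphi\|$, the bound follows.

In case (b), $-i\langle Kf,f\rangle\ge\kappa\ell\|f\|^2$ on the $m$-dimensional complex span of the vectors $f_r-ig_r$. Apply the minimax principle to the self-adjoint operator $-iJ$. Q.E.D.

We measure the number of cycles needed by

$$\tau=\sum_{n\ge0}\|T^n\|.$$

Theorem 1 gives $\tau\le Ch^{-4/5}$ for (7) with $\gamma=\gamma_0$. When $\theta=1$, direct expansion gives

$$\|Tf\|^2=\|f\|^2-2a\,|M^{-1}Af|^2.\tag{20}$$

Hence $\|T\|\le1$ whenever $0<\omega\le2$ and $0<\theta\le1$. In that range, $\|T^n\|\le1/2$ implies $n\ge\tau/2$.

**Theorem 2.** *Let $d\ge2$, $\beta=0$, and let $h$ be small. For every ordering and all real $\omega\ne0$ and $\theta$,*

$$\tau\ge ch^{-4/5}.$$

*Moreover, $\tau\ge ch^{-2}$ if $\omega=1$, and $\tau\ge ch^{-1}$ if $\theta=1$ or if the ordering is consistent.*

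**Proof.** Assume $\tau<\infty$. Then $\theta\ne0$, and $\|(zI-T)^{-1}\|\le\tau$ for $|z|=1$. In particular, $\|H\|\le|\theta|\tau$. The same bound holds for its self-adjoint part $aA^{-1}+\frac12I$ and its skew-adjoint part $J$.

We have $|\theta\omega|^N\det A=|\det(I-T)|\le2^N$. By (3),

$$-\log\det A=\sum_{n\ge1}n^{-1}\operatorname{tr}P^n\le CN.$$

So $|\theta|\le C(|a|+\frac12)$. If $|a|\ge1$, then $|a|/\lambda_1-\frac12\le C|a|\tau$. In that case $\tau\ge ch^{-2}$, and all the assertions hold. We may therefore assume $|a|<1$, and then

$$|\theta|\le C,\qquad\|J\|\le C\tau,\qquad|a|\le C\tau h^2.\tag{21}$$

*The general bound.* We may suppose that $1\le\tau\le h^{-4/5}$. Apply Lemma 6 with $\ell=\lceil C_3\tau^{1/2}\rceil$, where the constant $C_3\ge\ell_0$ is fixed below. In case (a), (21) gives $\tau^{5/4}\ge c/h$, as required.

In case (b), the reciprocals $1/\mu$ lie in $(0,1/(\kappa\ell)]$. Cover this set by consecutive intervals of length $\epsilon/\tau$, and choose one which contains the largest number $\nu$ of the reciprocals. Let $\mu_0$ be the least of the corresponding values $\mu$. These values satisfy

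$$\mu-\mu_0\le\epsilon\mu\mu_0/\tau\le C\epsilon\mu_0.$$

For small $\epsilon$ we get $\mu\le2\mu_0$, and hence $\mu-\mu_0\le2\epsilon\mu_0^2/\tau$.

In the span of the corresponding $\nu$ eigenvectors, choose $f$ with $\|f\|=1$, orthogonal to the first $\nu-1$ eigenvectors of $A$. Then

$$\|A^{-1}f\|\le1/\lambda_\nu,\qquad\|Jf-i\mu_0f\|\le2\epsilon\mu_0^2/\tau,\qquad\|Hf\|\ge\operatorname{Im}\langle AHf,f\rangle\ge\mu_0 .$$

Put $\xi=\theta/2+i\mu_0$ and $z=1-\theta/\xi$. Then $|z|=1$, and

$$(zI-T)H=(\theta/\xi)(\xi I-H).$$

Applying this identity to $f$ gives

$$\mu_0^2\le\tau|\theta|\,\|Hf-\xi f\|\le C\tau\,(1+|a|/\lambda_\nu)+C\epsilon\mu_0^2,$$

with $C$ independent of $\epsilon$ and $C_3$. Fix $\epsilon$ so small that $C\epsilon\le1/2$. Since $\mu_0^2\ge\kappa^2C_3^2\tau$, a sufficiently large fixed $C_3$ forces $|a|\ge\lambda_\nu$.

With these choices there were at most $C\tau^{1/2}$ intervals, so $\nu\ge ch^{-d}\tau^{-(d+1)/2}$. Now (3) and (21) give $\tau\ge c\nu^{2/d}$. Thus $\tau^{2+1/d}\ge ch^{-2}$. As $d\ge2$, we conclude that $\tau\ge ch^{-4/5}$.

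*The special cases.* If $\omega=1$, then $a=1/2$, and (21) gives $\tau\ge ch^{-2}$.

If $\theta=1$, Kahan's identity $\det T=(1-\omega)^N$ gives $0<\omega<2$ and $\tau\ge1/(2-\omega)\ge1/(4a)$. With (21), $\tau^2\ge ch^{-2}$.

Finally, for real $\mu$ there is a $z$ of modulus one such that

$$-i(K-i\mu A)=(\mu^2+\tfrac14)^{1/2}(zL+z^{-1}L^T)-\mu I .$$

For a consistent ordering, this matrix is singular when $\mu(\mu^2+\frac14)^{-1/2}=1-\lambda_1$. That value of $\mu$ is at least $c/h$. Hence $\|J\|\ge c/h$, and (21) applies. Q.E.D.

The factor $\theta=1/2$ averages two successive vectors. The same lemmas show what longer averages can achieve.

**Theorem 3.** *Let $d\ge2$, $\beta=0$, $\theta=1$, and let $h$ be small.*

(i) *For $\omega=2$ and a circulating ordering of width $\lceil h^{-2/3}\rceil$,*

$$\Big\|\frac1n\sum_{r=0}^{n-1}T^r\Big\|\le\frac{Ch^{-2/3}}n .$$

*Thus restarting from the mean of the iterates halves the error every $Ch^{-2/3}$ cycles.*

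(ii) *For any ordering and $0<\omega\le2$, if a convex combination $\bar T$ of $I,T,\dots,T^n$ has $\|\bar T\|\le1/2$, then $n\ge ch^{-2/3}$.*

**Proof.** In both parts $H=(I-T)^{-1}$, and $\|T\|\le1$ by (20).

In (i), $a=0$, so (6) gives $\|H\|\le Ch^{-2/3}$. The bound follows from $\sum_{r<n}T^r=(I-T^n)H$.

In (ii), the same identity gives $\|(I-\bar T)H\|\le n$. Hence $\|J\|\le\|H\|\le2n$. With $\ell=\lceil h^{-2/3}\rceil$, either case of Lemma 6 gives $\|J\|\ge ch^{-2/3}$. Q.E.D.

## Conclusions

The two accelerations compared in [1] are most effective when used together, with a circulating ordering. For chains satisfying (C1), (C2) in dimension at least two, the procedure (2) then converges globally in order $h^{-4/5}$ cycles. For the driftless walk, this is the least possible order of $\tau$ for one ordering and two constant factors.

The lower bound concerns the norms of the powers of $T$, rather than its spectral radius, and it does not cover factors which vary with the state. Degenerate noise, as in the numerical example of [1], is outside (C2). The results are asymptotic in $h$, and no numerical tests are reported.
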